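# The Memory Required by the Vector Extension of the Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** White's vector extension of the Bellman equations computes the efficient returns of deterministic history-dependent policies, which Markovian policies need not attain. We determine how much memory a deterministic policy needs to reproduce these returns up to relative error. The models have a finite horizon, finitely many states and actions, a given initial state, and a fixed number $m\ge2$ of nonnegative objectives.

Let $2^{-\Lambda}$ be the least positive probability of a history. As $\Lambda\to\infty$, $(1+o(1))\Lambda/\log_2\Lambda$ memory values give relative error $o(1)$ in every objective, whatever the number of states and the size of the payoffs. If one objective is maximized and another is minimized, the leading constant is best possible, and the same order is necessary for any constant factor. If all objectives are maximized, a constant factor requires exactly $m$ memory values. If all are minimized, one value is enough. The upper bounds are attained in polynomial time.

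With less memory, it is NP-hard to approximate even the efficient set of the restricted policies. This holds within almost exponential factors for fewer than $m$ values in the maximization case, and for any fixed number of values in the mixed case. In the mixed case it also holds within every constant factor for memory as large as $\Lambda^{1-\varepsilon}$.

## 1. Introduction

White (1982) proposed a set-valued recursion for the Pareto efficient returns of a Markov decision process with vector rewards. Mifrani (2023) showed that the recursion can produce vectors which no deterministic Markovian policy attains, and that it becomes exact when policies may consult the entire history. A table indexed by histories has exponential size, so it is natural to ask how much of the history is really needed. One may also ask whether a decision maker who cannot afford that much can replace White's recursion by another efficient method. This paper treats both questions for approximation in the relative sense, the usual one for Pareto sets (Papadimitriou and Yannakakis, 2000).

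Randomized policies lead to linear programming (Chatterjee et al., 2006; Mifrani and Noll, 2025), and we shall not consider them. Exact optimization over deterministic memoryless policies is NP-hard (Feinberg, 2000; Chatterjee et al., 2006; Delgrange et al., 2020). Delgrange et al. handle bounded memory by integer programming. Khonji (2022) gives an approximation scheme for Markovian policies under a locality assumption on the transitions.

When memory is unrestricted, the recursion can be rounded (Mandow et al., 2020). The results closest to ours are the approximation schemes of McMahan (2024, 2025) for constrained processes. The relative scheme of McMahan (2024) meets one cost constraint exactly. It stores a promised value from a grid whose size is the product of the horizon, the number of states, $1/\varepsilon$ and the logarithmic range of the values, up to a constant. We allow relative error in every component and obtain matching upper and lower bounds on memory.

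We now fix the model. The state set $S$ and the action sets $A_s$ are finite, the epochs are $1,\dots,N$, and the initial state $s_1$ is given. The transition probabilities are $p_t(j\mid s,a)$. The payoffs $R_t(s,a)$, $t<N$, and $R_N(s)$ are vectors with $m$ **nonnegative** components. For algorithmic statements, the data are rational and are listed epoch by epoch.

Each component is either a *gain*, to be maximized, or a *cost*, to be minimized. Let $\mathcal E(X)$ denote the efficient subset of $X$. White's equations are $U_N(s)=\{R_N(s)\}$ and

$$
U_t(s)=\mathcal E\Bigl(\bigcup_{a\in A_s}\Bigl(\{R_t(s,a)\}\oplus\sum_{j\in S}p_t(j\mid s,a)\,U_{t+1}(j)\Bigr)\Bigr),
$$

where the sums are Minkowski sums. Let $P$ be the class of deterministic history-dependent policies, and let $u^\pi$ be the expected total payoff, or *return*, of $\pi$ from $s_1$. Theorem 5 of Mifrani (2023) gives

$$
U_1(s_1)=\mathcal E(\{u^\pi:\pi\in P\}).\tag{1}
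$$

A policy has *$K$ memory values* if it has the form

$$
a_t=d_t(s_t,q_t),\qquad q_{t+1}=g_t(s_t,q_t,s_{t+1}),\qquad q_t\in\{1,\dots,K\},
$$

with $q_1$ fixed. Call this class $P_K$. Thus $P_1$ is the class of deterministic Markovian policies.

For $\rho\ge1$, a vector $x$ *$\rho$-covers* $y$ if $x_i\ge y_i/\rho$ for every gain and $x_i\le\rho y_i$ for every cost. A policy covers whatever its return covers. A list of policies covers a set if each vector of the set is covered by some member of the list.

Logarithms are to base 2. The *depth* $\Lambda$ of a model is defined by letting $2^{-\Lambda}$ be the least positive probability of a history under any policy in $P$. If all transition probabilities lie in $\{0,\frac12,1\}$, then $\Lambda<N$.

**Theorem 1.**

**(a)** Let $0<\varepsilon<1$, let $B\ge2$ be an integer, and put

$$
K=\Bigl\lceil\frac{\Lambda}{\log B}\Bigr\rceil+\Bigl\lfloor\frac{m^2B}{\varepsilon}\Bigr\rfloor+2m+1.\tag{2}
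$$

For every $\pi\in P$ there is $\sigma\in P_K$ with $|u_i^\sigma-u_i^\pi|\le\varepsilon u_i^\pi$ for all $i$. In particular, for fixed $m$ and $\Lambda\to\infty$, relative error $1/\log\Lambda$ is attained with $(1+o(1))\Lambda/\log\Lambda$ memory values.

**(b)** For fixed $m$ and $\rho>1$, a list of policies with $(1+o(1))\Lambda/\log\Lambda$ memory values that $\rho$-covers $U_1(s_1)$ can be computed in polynomial time.

**(c)** There are models with one gain, one cost, probabilities in $\{0,\frac12,1\}$ and $\Lambda=N-3\to\infty$ in which, for every fixed $\rho\ge1$, some vector of $U_1(s_1)$ cannot be $\rho$-covered with fewer than $(1/\rho-o(1))\Lambda/\log\Lambda$ memory values.

For processes driven by fair coins, then, the worst-case memory requirement for vanishing relative error is asymptotic to $N/\log N$. The answer is quite different when all objectives are of one kind.

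**Theorem 2.** If all components are gains, every return of $P$ is $(2m-1)$-covered by a policy in $P_m$, and no finite factor is valid for $P_{m-1}$ in all models. If all components are costs, every return of $P$ is $m$-covered by a policy in $P_1$. In either case, for fixed $m$, a list of such policies that $2m$-covers $U_1(s_1)$ can be computed in polynomial time.

The assertion about costs is the familiar weighted-sum argument (see Glaßer et al., 2010), and is included to complete the picture.

Below these thresholds one might still hope to approximate the efficient set of $P_K$ itself. The *$\rho$-gap problem* is the following: given a model, $K$ and a vector $b$, distinguish the case in which some policy in $P_K$ $1$-covers $b$ from the case in which no policy in $P_K$ $\rho$-covers $b$. A polynomial algorithm that listed policies in $P_K$ so as to $\rho$-cover the efficient returns of $P_K$ would solve this problem.

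**Theorem 3.** Fix $m\ge2$ and $0<\varepsilon<1$. The $\rho$-gap problem is NP-hard in each of the following cases.

**(a)** There are both gains and costs, $K$ is any fixed number, and $\rho=2^{(N|S|)^{1-\varepsilon}}$.

**(b)** There are both gains and costs, $\rho$ is any fixed number, and $K$ is part of the input and satisfies $K\ge\Lambda^{1-\varepsilon}$.

**(c)** All components are gains, $K<m$ is fixed, and $\rho=2^{(N|S|)^{1-\varepsilon}}$.

**(d)** The components are of any prescribed kinds, $K$ is any fixed number, and $\rho>1$ is a suitable constant depending on $K$.

Section 2 gives the lower bounds on memory. Sections 3 and 4 give the upper bounds, and Section 5 proves Theorem 3. In our examples, unspecified payoffs and surplus components are zero. Unspecified probability goes to an absorbing state $\dagger$, in which case we say that the trajectory *dies*. An action not mentioned at some epoch duplicates one that is.

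## 2. Two Counterexamples

*Proof of Theorem 1(c).* Let $\ell\ge2$ be an integer, $L=2^\ell$ and $n=\lfloor L/\ell\rfloor$. The states are $s_1,o_1,\dots,o_n,z,\dagger$.

At each epoch $t\le n\ell$, the process in $s_1$ stays there with probability $\frac12$. Otherwise it moves to $o_j$ if $t=j\ell$, and dies if $t$ is not a multiple of $\ell$. Each $o_j$ waits until epoch $n\ell+1$ and then moves to $z$. At epoch $n\ell+2=N-1$, an action $i\in\{1,\dots,n\}$ is chosen in $z$, yielding gain $L^i$ and cost $L^i$.

The state $o_j$ is reached with probability $L^{-j}$, and $\Lambda=n\ell$. Hence $n\sim\Lambda/\log\Lambda$. A policy that chooses $i(j)$ after visiting $o_j$ has return $(f,f)$, where

$$
f=\sum_{j=1}^nL^{i(j)-j}.
$$

All such returns are efficient, because gain and cost coincide. Taking $i(j)=j$ and using (1), we get $(n,n)\in U_1(s_1)$.

A policy in $P_K$ uses at most $K$ different actions in $z$. If $i(j)>j$ for some $j$, then $f\ge L\ge\ell n$, which exceeds $\rho n$ for large $\ell$. Otherwise at most $K$ terms equal $1$ and the rest are at most $1/L$, so $f\le K+1$. To $\rho$-cover $(n,n)$ one therefore needs $K+1\ge n/\rho$. $\square$

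The second example has $m$ gains. The process moves from $s_1$ to one of $o_1,\dots,o_m$ with equal probabilities, and then to $z$, where action $i$ pays the $i$th unit vector. The vector $(1/m,\dots,1/m)$ is efficient, whereas every policy in $P_{m-1}$ has a zero component. This proves the negative assertion of Theorem 2.

## 3. On Thinning the Solutions of the White Equations

We begin by observing that memory can be counted in vectors. If White's recursion is run with at most $K$ vectors retained per state and epoch, the result is realized with $K$ memory values.

**Lemma 1.** Let $W_t(s)$ be sets of at most $K$ vectors, with $W_N(s)\subseteq\{R_N(s)\}$. Suppose that every $w\in W_t(s)$, $t<N$, can be written as

$$
w=R_t(s,a)+\sum_{j:\,p_t(j\mid s,a)>0}p_t(j\mid s,a)\,w_j,\qquad a\in A_s,\quad w_j\in W_{t+1}(j).\tag{3}
$$

Then every vector of $W_1(s_1)$ is the return of a policy in $P_K$.

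*Proof.* Number the vectors of each set, and fix a representation (3) for each vector. When the memory holds the number of $w$, take action $a$, and on moving to $j$ store the number of $w_j$. By backward induction, the expected remaining payoff is the vector named by the memory. $\square$

Given $\pi\in P$, let $H_t$ be the set of histories of length $t$ with positive probability $\Pr(h)$ under $\pi$. We shall let histories whose remaining payoffs have comparable size share their continuations. Rounding separately at each epoch would accumulate error over the horizon. We avoid this by carrying at most $m$ undecided choices from one epoch to the next and rounding only once, at the end. The device of keeping few variables fractional comes from Beck and Fiala (1981) and Bárány and Grinberg (1981).

*Proof of Theorem 1(a).* A component with $u_i^\pi=0$ vanishes in all the vectors constructed below. Rescale the other components so that $u_i^\pi=1$. Write $|v|$ for the $\ell_1$ norm, and put $\delta=\varepsilon/(mB)$.

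During the construction, some histories are declared *cut*. A cut history carries a *lottery*, that is, a finitely supported probability distribution on vectors. The *excess* of a lottery is the size of its support minus one. A cut history is *pending* if its lottery has positive excess.

The *current value* $v(h)$ of a cut history is the mean of its lottery. If $h\in H_t$ is not cut, ends in $s$, and is assigned action $a$ by $\pi$, put

$$
v(h)=R_t(s,a)+\sum_{j:\,p_t(j\mid s,a)>0}p_t(j\mid s,a)\,v(h,j),\tag{4}
$$

or $v(h)=R_N(s)$ if $t=N$. Initially nothing is cut. We treat the epochs $t=N,N-1,\dots,1$ in turn, cutting only histories of length $t$ at epoch $t$, and we preserve three properties:

1. $v(s_1)=u^\pi$.
2. The total excess is at most $m$, and no proper prefix of a pending history is cut.
3. $\Pr(h)|w|<B\delta$ for every vector $w$ in the lottery of a cut history $h$.

*Forming groups.* At the start of the treatment of epoch $t$, call $h\in H_t$ *exceptional* if $\Pr(h)|v(h)|\ge\delta$ or if $h$ is a prefix of a pending history. No history of length at most $t$ is cut yet, so property 1 and nonnegativity give

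$$
\sum_{h\in H_t}\Pr(h)|v(h)|\le m.\tag{5}
$$

There are therefore at most $m/\delta+m$ exceptional histories in $H_t$.

Give each of the other histories a *level*: level $0$ if $|v(h)|<\delta$, and level $k\ge1$ if $\delta B^{k-1}\le|v(h)|<\delta B^k$. For these histories $|v(h)|<\delta/\Pr(h)\le\delta2^\Lambda$, so the level is at most $\lceil\Lambda/\log B\rceil$.

A *group* consists of the nonexceptional histories with a given last state and a given level. If $h$ and $h'$ belong to the same group, then

$$
\Pr(h)|v(h')|<B\delta.\tag{6}
$$

This is immediate at level $0$. At the other levels it follows from $|v(h')|<B|v(h)|$.

*Reducing the supports.* Give each group $G$ the lottery $\mu_G$ that draws $h\in G$ with probability $\Pr(h)/\Pr(G)$ and outputs $v(h)$. Regard the weights of these lotteries, and those of the lotteries $\mu_h$ of the pending histories, as nonnegative unknowns on their present supports. Require that each lottery have total weight one, and that

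$$
\sum_G\Pr(G)\operatorname{mean}(\mu_G)+\sum_{h\text{ pending}}\Pr(h)\operatorname{mean}(\mu_h)\tag{7}
$$

keep its present value. These conditions define a nonempty polytope, with one equation per lottery and $m$ further equations. Replace the weights by a vertex of the polytope. A vertex has no more positive coordinates than there are equations, so these lotteries now have total excess at most $m$.

*Distributing the group lotteries.* For each group $G$, divide a segment of length $\Pr(G)$ in two ways: into intervals of lengths $\Pr(h)$, $h\in G$, and into intervals of lengths $\Pr(G)\mu_G(w)$. Cut every $h\in G$, and give it the lottery in which the weight of $w$ is proportional to the overlap of the intervals of $h$ and $w$. Each boundary between two vectors is interior to at most one history's interval. Hence the total excess of the members of $G$ is at most the excess of $\mu_G$.

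None of the newly cut or previously pending histories has a cut proper prefix. Thus $v(s_1)$ equals (7) plus terms that have not changed, and property 1 is preserved. Property 2 is preserved as well, and property 3 follows from (6).

*The final rounding.* After epoch 1 has been treated, replace each pending lottery by one vector of its support. At most $m$ histories are pending. By property 3 and nonnegativity, each replacement changes each component of $v(s_1)$ by at most $B\delta$. Let $\bar v(h)$ denote the resulting current values. Then $\bar v(s_1)$ differs from $u^\pi$ by at most $mB\delta=\varepsilon$ in every component.

Define

$$
W_t(s)=\{\bar v(h):h\in H_t\text{ ends in }s\},
$$

including the histories that have a cut prefix. Exceptional histories contribute at most $\lfloor m/\delta\rfloor+m$ vectors. The other vectors lie in the supports of the reduced lotteries $\mu_G$ of the groups ending in $s$. There are at most $\lceil\Lambda/\log B\rceil+1$ such groups, and their lotteries have total excess at most $m$. So $|W_t(s)|\le K$, with $K$ as in (2).

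It remains to verify the hypotheses of Lemma 1. The condition at $t=N$ is clear, and for an uncut history (3) follows from (4). If $h\in H_t$ is cut, then $\bar v(h)$ is the value that some member $h'$ of its group had just before epoch $t$ was treated. That value was given by (4) in terms of the vectors $v(h',j)$. Since $h'$ had no pending extension, these vectors never changed afterwards. They therefore equal $\bar v(h',j)\in W_{t+1}(j)$, which gives (3). By Lemma 1, $\bar v(s_1)$ is the return of a policy in $P_K$.

For the last assertion, take $\varepsilon=1/\log\Lambda$ and $B=\lceil\Lambda/\log^3\Lambda\rceil$, with $\Lambda$ large. $\square$

To obtain an algorithm, we need a short list of policies to which the construction can be applied. The next lemma is the standard rounding argument (Papadimitriou and Yannakakis, 2000; McMahan, 2024). We include the proof because we use a two-sided form.

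**Lemma 2.** For fixed $m$ and $0<\varepsilon<1$, one can compute in polynomial time a list of policies with polynomially many memory values such that, for every $\pi\in P$, some listed $\pi'$ satisfies $u_i^\pi/(1+\varepsilon)\le u_i^{\pi'}\le(1+\varepsilon)u_i^\pi$ for all $i$.

*Proof.* We may take $\varepsilon$ rational. Put $\lambda=1+\varepsilon/(2N(|S|+1))$. Two vectors share a *box* if, in each component, both vanish or both lie in the same interval $[\lambda^k,\lambda^{k+1})$, $k\in\mathbb Z$.

Run White's recursion without $\mathcal E$, forming each Minkowski sum one term at a time. After each addition, and after the union over actions, keep one vector per box. Each such step changes a component by a factor of at most $\lambda$, and nonnegative linear combinations do not increase relative errors. The total factor is at most $\lambda^{N(|S|+1)}\le1+\varepsilon$.

Let $D$ be the product of all denominators in the data. Every component that occurs is a multiple of $1/D$ and is at most $N$ times the largest payoff. Hence the numbers have polynomial length, and polynomially many boxes are occupied. Lemma 1 supplies the policies. $\square$

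**Lemma 3.** Fix $m$ and a rational $\varepsilon$. If $\pi\in P_{K'}$ is given by its tables, the policy $\sigma$ of Theorem 1(a) can be computed in time polynomial in $K'$, $B$ and the size of the model.

*Proof.* Order each $H_t$ lexicographically, and use this order when laying out a group on its segment. During the construction, *mark* every exceptional history and every group member whose closed interval contains a boundary between two vectors. Mark all their prefixes too. Apart from prefixes, each epoch creates at most $m/\delta+3m$ marks, so the total number of marks is polynomial.

The marked histories of $H_t$ divide the others into lexicographic intervals. A *cell* is either one marked history, or the set of unmarked histories in one such interval that have a given last state and a given last memory value under $\pi$. There are polynomially many cells.

We claim that $v$ is constant on each cell of $H_t$, both just before epoch $t$ is treated and afterwards. Two unmarked histories in one cell take the same action. Their extensions by a given state are unmarked, and no marked history lies between them, so these extensions lie in one cell of $H_{t+1}$. The first part of the claim follows by induction. After the treatment, each unmarked cell lies within one group and within the interval of one vector. Later changes affect only pending histories and their prefixes, which are marked. This proves the claim, and it suffices to store one vector per cell.

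A lexicographic interval is a disjoint union of $O(N|S|)$ sets, each consisting of all extensions of one prefix. Therefore the probability of the histories in a given cell that extend a given prefix can be computed by matrix products over pairs of states and memory values. By descending from $s_1$, we can then find the member of a group, or of a cell, whose interval contains a given point of the corresponding segment. This locates the boundaries.

It also locates the histories with $\Pr(h)|v(h)|\ge\delta$. In a cell of value $v\ne0$, such a history occupies length at least $\delta/|v|$, while by (5) the cell has length at most $m/|v|$. Probing $O(m/\delta)$ equally spaced points finds all of them.

Finally, the linear systems have polynomially many unknowns. Every vector in a lottery is the expected remaining payoff of a deterministic policy. The prescribed value of (7) is $u^\pi$ minus contributions that involve no pending lottery. In the original units, all coefficients and right-hand sides are thus multiples of the number $1/D$ from Lemma 2, so their lengths do not grow from epoch to epoch. Vertices can be found in polynomial time. Recording a representation (3) with each stored vector gives the tables of $\sigma$. $\square$

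*Proof of Theorem 1(b).* Choose a rational $\varepsilon>0$ with $(1+\varepsilon)/(1-\varepsilon)\le\rho$, and apply Lemma 3 to every policy listed by Lemma 2. The number $2^{-\Lambda}$ is computable by backward induction, and $\Lambda$ is polynomially bounded. Take $B\ge2$ of order $\Lambda/\log^2\Lambda$. Then (2) is $(1+o(1))\Lambda/\log\Lambda$. $\square$

## 4. Objectives of a Single Kind

The first example of Section 2 depends on the fact that overshooting is penalized. When all components are gains, overshooting is harmless. We may then divide the histories among the objectives and let each objective use its own optimal Markovian policy. The division is a version, on a tree, of the moving-knife procedure of Dubins and Spanier (1961).

**Proposition 1.** If all components are gains, then for every $\pi\in P$ some policy in $P_m$ $(2m-1)$-covers $u^\pi$.

*Proof.* We may ignore the components with $u_i^\pi=0$. Put $\theta=1/(2m-1)$. For $h\in\bigcup_tH_t$, let $\omega_i(h)$ be $\Pr(h)/u_i^\pi$ times the $i$th payoff received under $\pi$ at the last epoch of $h$. Each $\omega_i$ is a probability measure on the tree of histories.

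We serve the objectives one at a time, and remove some histories in each round. Let $T(h)$ be the set of extensions of $h$, including $h$, that have not yet been removed. Say that $h$ is *large* if $\omega_i(T(h))\ge\theta$ for some unserved $i$.

Starting at the root, descend to a large history $h$ with no large child. Starting from $X=\varnothing$, add to $X$ the sets $T(c)$ of the children $c$ of $h$, one at a time, until

$$
\omega_i(h)+\omega_i(X)\ge\theta\tag{8}
$$

holds for some unserved $i$. Serve that $i$, put $h_i=h$ and $X_i=X$, and remove $X_i$.

For each objective $j$ still unserved, $\omega_j(X_i)<2\theta$. Indeed, if $X_i$ is nonempty, its weight was below $\theta$ before the last child was added, and that child was not large. After at most $m-1$ rounds, each unserved objective retains weight at least $1-2(m-1)\theta=\theta$. So the root stays large until all objectives are served.

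Let $\Sigma$ consist of the $h_i$ and their prefixes. Let $\sigma_i$ be a Markovian policy that maximizes component $i$ from every state and epoch. The new policy follows $\pi$ while the history lies in $\Sigma$. If the first history outside $\Sigma$ belongs to $X_i$, the policy follows $\sigma_i$ from then on. If it belongs to no $X_i$, the continuation is arbitrary.

Consider $h\in X_i\setminus\Sigma$ and its first prefix $h'$ outside $\Sigma$. Since $h_i\in\Sigma$, the history $h'$ equals or extends one of the children chosen for $i$. It had not been removed in an earlier round, for then $h$ would have been removed with it. Hence $h'\in X_i$. From $h'$ onward, $\sigma_i$ earns at least as much as $\pi$ in component $i$. The payoffs on $\Sigma$ are retained, so (8) shows that the new policy earns at least $\theta u_i^\pi$.

We now implement this policy with $m$ memory values. At an epoch $t$ not exceeding the length of $h_i$, let the value $i$ stand for the prefix of $h_i$ of length $t$. At later epochs, let it stand for "follow $\sigma_i$". The two meanings never conflict, because the histories in $X_i$ are longer than $h_i$. While the history is in $\Sigma$, the memory identifies it, so the required update can be made on seeing the next state. Histories with an arbitrary continuation may receive any memory value, since they only add nonnegative amounts. $\square$

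*Proof of Theorem 2.* For gains, the existence assertions are Proposition 1 and the second example of Section 2.

For costs, restrict the model to the epochs, states and actions that $\pi$ uses together with positive probability. Components with $u_i^\pi=0$ then vanish for every policy. Backward induction gives a Markovian policy $\sigma$ minimizing $\sum_iu_i^\sigma/u_i^\pi$, the sum being over the other components. The minimum is at most $m$, so $\sigma$ $m$-covers $u^\pi$.

For the algorithm, apply these constructions to the list of Lemma 2 with $\varepsilon=1/(2m)$, noting that $(2m-1)(1+\varepsilon)\le2m$. The construction for costs is clearly polynomial. In Proposition 1, the removed set is always a union of at most $m|S|$ complete subtrees. The weight of a complete subtree is obtained from the probability of its root and the expected remaining payoff there. Hence every $\omega_i(T(h))$ can be computed in polynomial time, and each descent examines at most $N|S|$ histories. $\square$

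## 5. Policies with Insufficient Memory

The reductions start from the NP-complete problem of deciding whether a graph with $n$ vertices and edge set $E\ne\varnothing$ has a vertex cover of size $k$, where $1\le k\le n$ (Karp, 1972).

We first treat one gain and one cost. The model makes the probability of a trajectory record a chosen vertex. To hit the target, the policy must remember that vertex and compensate for it.

*Proof of Theorem 3(a) and (b).* Take $K$ disjoint copies of the graph, with vertices numbered $1,\dots,n'=Kn$ and with $M=K|E|$ edges. Put $\alpha=1/((k+1)|E|)$.

Suppose the graph has no cover of size $k$. Any set of $Kk$ vertices has at most $k$ vertices in at least $K/(k+1)$ of the copies. It therefore covers at most $(1-\alpha)M$ edges.

The states are an initial hub $z$, the $M$ edges, $k$ *stations*, and $\dagger$. There are $r$ rounds of three epochs, so $N=3r+1$. Put $L=(2M)^r$. A round proceeds as follows.

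1. The hub moves to a uniformly random edge.
2. At an edge, one chooses an endpoint $v$ and a station. The station is reached with probability $L^{-v}$.
3. At a station, one chooses $w\in\{1,\dots,n'\}$. The hub is reached with probability $L^{-(n'-w)}$.

The only payoff is a terminal gain and cost of $1$ at the hub. Every return thus has the form $(f,f)$. Let $Y=L^{-n'r}$ and $b=(Y,Y)$.

Suppose $\{v_1,\dots,v_k\}$ is a cover. At an edge of copy $q$, choose an endpoint that is a copy of some $v_i$, go to station $i$, and store $q$. At that station, choose the same vertex. This policy lies in $P_K$ and has $f=Y$.

Suppose now that there is no such cover, and fix a policy in $P_K$. It has $M^r$ surviving trajectories, one for each sequence of edges. Each has probability $M^{-r}L^{-d}$ for an integer *exponent* $d$. If some exponent is less than $n'r$, then $f\ge M^{-r}LY=2^rY$.

Otherwise, call a trajectory *tight* if its exponent is $n'r$. The remaining trajectories contribute at most $Y/L$ in total. Consider two tight trajectories that agree before some round, and in that round reach the same station with the same memory value, having chosen vertices $v$ and $v'$. If $v<v'$, follow the first trajectory up to the station and the second thereafter. The result is a trajectory of the policy with exponent $n'r-(v'-v)<n'r$, which has been excluded. By symmetry, $v=v'$.

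Consequently, tight trajectories with a common past use at most $Kk$ vertices in the next round, and so at most $(1-\alpha)M$ edges. There are thus at most $((1-\alpha)M)^r$ tight trajectories. Since $\alpha\le\frac12$,

$$
f\le\bigl((1-\alpha)^r+1/L\bigr)Y\le2\exp(-\alpha r)\,Y.
$$

In both cases the policy fails to $\rho$-cover $b$ whenever $\rho<\frac12\exp(\alpha r)$.

The model has size polynomial in $n$, $K$ and $r$, and $|S|$ does not depend on $r$. For (a), take $r$ to be a sufficiently large polynomial in $n$. Then $\frac12\exp(\alpha r)>2^{(N|S|)^{1-\varepsilon}}$.

For (b), take $r=\lceil\alpha^{-1}\ln(4\rho)\rceil$, which does not depend on $K$. We have

$$
\Lambda\le r(\log M+2n'\log L)\le3Knr^2\log(2K|E|).
$$

Taking $K$ to be a sufficiently large polynomial in $n$ gives $K\ge\Lambda^{1-\varepsilon}$. $\square$

The other two reductions force $K$ trajectories to occupy all the memory values. They share a device that we call a *sweep*. Its states are a gate $g$, a main lane $x$, a detour $y$, an exit $z$, the edges of the graph, and $\dagger$. It has a parameter $\vartheta\in\{\frac12,1\}$, and it devotes two epochs to each vertex $v=1,\dots,n$ in turn.

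1. In the first epoch, a process at $g$ either moves to $x$ or takes the detour, which reaches $y$ with probability $\vartheta$. A process at an edge may wait, or may move to $x$ if $v$ is an endpoint of that edge.
2. In the second epoch, a process at $x$ chooses between moving to $g$ and moving to $z$. The state $y$ moves to $g$, and the edges wait.

The state $z$ waits throughout.

Fix a policy in $P_K$. A *blocking family* consists of $K$ trajectories of the policy that enter $g$ before the first sweep, remain in $\{g,x,y\}$ until the last decision epoch, and then take $K$ different actions at $g$. In the models below, every action taken in $\{g,x,y\}$ has just one successor other than $\dagger$.

**Lemma 4.** Suppose that a blocking family exists. Then a trajectory that visits $g$ never reaches $z$ afterwards. Moreover, let $C$ be the set of vertices at which some member of the family takes the detour in a given sweep. A trajectory that starts this sweep at an edge can finish it at $z$ only if $C$ covers that edge.

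*Proof.* A trajectory that shares its state and memory with a member of the family follows that member from then on, unless it dies. The members take different last actions, so no two of them ever share both state and memory. They therefore occupy all $K$ memory values whenever they are at $g$, and also at $x$ during the epochs of a vertex outside $C$. Any trajectory arriving at these places joins a member of the family and cannot reach $z$. A trajectory that leaves an edge must enter $x$ during the epochs of one of its endpoints, and the second assertion follows. $\square$

*Proof of Theorem 3(c).* We use $K+1\le m$ components. The initial state moves with equal probabilities to one of $o_1,\dots,o_K,z$. Next, each $o_j$ moves to $g$ while $z$ waits.

There follow $r$ rounds. Each begins with an epoch in which $g$ waits, a process at an edge dies, and $z$ moves to each edge with probability $\eta/|E|$, where

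$$
\eta=2^{-(k+2)r}/(K+1).
$$

The round is completed by a sweep with $\vartheta=\frac12$. At the last decision epoch, action $i\in\{1,\dots,K\}$ at $g$ pays $K+1$ in component $i$, and $z$ pays $K+1$ in component $K+1$. Thus $N=r(2n+1)+4$. Put

$$
b_1=2^{-kr},\qquad b_2=\dots=b_K=1,\qquad b_{K+1}=\eta^r.
$$

Suppose there is a cover of size $k$. Give memory $j$ to the trajectory through $o_j$, keep it in $\{g,x,y\}$, and let it finish with action $j$. Only the trajectory with memory $1$ takes detours, and it does so exactly at the vertices of the cover. Trajectories that begin by moving to $z$ also carry memory $1$. They enter $x$ at an endpoint in the cover and go on to $z$. This policy has return $b$.

Conversely, suppose that a policy in $P_K$ $\rho$-covers $b$, with $\rho\le2^r$. The probability of ever visiting an edge is at most $\eta$. Trajectories that do so contribute at most $2^{-(k+2)r}\le b_i/(2\rho)$ to each component $i\le K$.

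Every other trajectory that contributes to these components passes through some $o_j$ and then stays in $\{g,x,y\}$. There is at most one such trajectory for each $j$. Hence there is exactly one for each component $i\le K$, and together they form a blocking family. If the $i$th takes $D_i$ detours, then $2^{-D_i}\ge b_i/(2\rho)$. The sets $C_1,\dots,C_r$ given by Lemma 4 for the successive sweeps therefore satisfy

$$
\sum_{l=1}^r|C_l|\le\sum_{i=1}^KD_i\le kr+K\log(2\rho).\tag{9}
$$

Let $F$ be the number of rounds in which $C_l$ is not a cover. By Lemma 4, a trajectory that finishes at $z$ moves to $z$ at the first epoch, and in every round $l$ draws an edge covered by $C_l$. So the last gain is at most $\eta^r(1-1/|E|)^F$, and $F\le|E|\ln\rho$.

If the graph has no cover of size $k$, the left side of (9) is at least $(k+1)(r-F)$. It follows that

$$
r\le\bigl((k+1)|E|+K\bigr)\log(2\rho).\tag{10}
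$$

Now let $\rho=2^{(N|S|)^{1-\varepsilon}}$, and take $r$ to be a sufficiently large polynomial in $n$. Then $\rho\le2^r$ holds while (10) fails, so no policy in $P_K$ $\rho$-covers $b$. $\square$

For the last part we use a result of Berman and Karpinski (1999): there is a rational $\gamma\in(0,1)$ such that, for graphs of maximum degree three, it is NP-hard to distinguish those having a cover of size $k$ from those in which every cover has more than $k+\gamma n$ vertices.

*Proof of Theorem 3(d).* We first use two gains and additive error. Put

$$
Z=\sum_{j=1}^KK^{j-1},\quad\tau=\frac1{32KZ},\quad\kappa=\frac\tau2,\quad\eta=\frac{\gamma\kappa}{8Z},\quad\beta=\frac{1-\eta}{Z},\quad\delta=\frac{\gamma\eta}4.
$$

These constants do not depend on the graph. Since $\beta\ge1/(2Z)$,

$$
\tau K\le\beta/16,\qquad\kappa\le1/64,\qquad\eta+\delta\le\gamma\kappa\beta/2.\tag{11}
$$

The initial state moves to $o_j$ with probability $\beta K^{j-1}$, $j=1,\dots,K$, and to each edge with probability $\eta/|E|$. Next, each $o_j$ moves to $g$ while the edges wait. There follows one sweep with $\vartheta=1$, in which each visit to $x$ pays $(\kappa/n,0)$. At the last decision epoch, $z$ pays $(0,1)$, and action $d\in\{0,\dots,K-1\}$ at $g$ pays $(\frac14+\tau d,\frac14-\tau d)$. With $D^*=\sum_j(j-1)K^{j-1}$, put

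$$
b_1=(1-\eta)\bigl(\tfrac14+\kappa\bigr)+\tau\beta D^*-\kappa\beta k/n,\qquad b_2=\tfrac14(1-\eta)-\tau\beta D^*+\eta.
$$

If there is a cover of size $k$, use the policy of the preceding proof, with memory $1$ at the edges and last action $j-1$ for the trajectory through $o_j$. This policy $1$-covers $b$.

Conversely, let a policy in $P_K$ have return $u$ with $u_i\ge b_i-\delta$ for $i=1,2$. The trajectories that start at edges contribute at most $\eta$ to each component. If the trajectory through some $o_j$ finished at $z$, then by (11)

$$
b_1-u_1\ge\beta/4-\tau K-\kappa\beta-\eta>\delta.
$$

So each of these trajectories finishes at $g$, with some last action $d_j$.

Let $D=\sum_jd_jK^{j-1}$. If $D<D^*$, then $b_1-u_1\ge\tau\beta-\kappa\beta-\eta>\delta$. If $D>D^*$, then $b_2-u_2\ge\tau\beta>\delta$. Hence $D=D^*$. Uniqueness of base-$K$ expansions gives $d_j=j-1$ for all $j$, which is also trivially true when $K=1$. We thus have a blocking family.

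Let $C$ be the set given by Lemma 4. Each vertex of $C$ forfeits at least $\kappa\beta/n$ of the first gain, so

$$
\kappa\beta(|C|-k)/n\le\eta+\delta.
$$

By (11), $|C|\le k+\gamma n/2$. If $C$ leaves $F$ edges uncovered, Lemma 4 gives $b_2-u_2\ge\frac34\eta F/|E|$. Hence $F\le\gamma|E|/3\le\gamma n/2$. Adding one endpoint of each uncovered edge to $C$ produces a cover of size at most $k+\gamma n$.

Since $b_i\le1$, a policy that $(1+\delta)$-covers $b$ satisfies $u_i\ge b_i-\delta$. This proves the assertion for two gains.

To turn component $i$ into a cost, replace each of its payoffs by the largest payoff of that component at the same epoch minus the original payoff. The new return is $M_i-u_i$ for a constant $M_i\in[b_i,1]$, and the new target is $M_i-b_i$. The inequality $M_i-u_i\le(1+\delta)(M_i-b_i)$ again implies $u_i\ge b_i-\delta$. $\square$

## 6. Conclusion

For nonnegative objectives, the worst-case memory needed to realize the solutions of White's equations within a constant factor is $1$ for costs, $m$ for gains, and of order $\Lambda/\log\Lambda$ when both kinds occur. The last case includes the ordinary constrained process with one reward and one budget. There, $(1+o(1))\Lambda/\log\Lambda$ values already give vanishing relative error, and the leading constant cannot be lowered.

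Unless $\mathrm P=\mathrm{NP}$, Theorems 2 and 3 also classify the computational problem for every fixed $m\ge2$ and $K$. The efficient set of $P_K$ can be approximated within a constant factor in polynomial time exactly when White's equations describe that set within a constant factor. In the other cases, no polynomial replacement for the equations achieves even the factor $2^{(N|S|)^{1-\varepsilon}}$. In no case is there a polynomial approximation scheme.

We have not determined whether the factor $2m-1$ in Theorem 2 can be made independent of $m$, nor whether the hardness in Theorem 3(b) persists for all $K=o(\Lambda/\log\Lambda)$.
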